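\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{endnotes}
\usepackage{hyperref}
\let\footnote=\endnote

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\GHZ}{\operatorname{GHZ}}
\newcommand{\geqdeg}{\trianglerighteq}
\newcommand{\bc}{\underline{c}}

\title{Asymptotic Degeneration on Subadditive Hypergraph Sequences without Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One tensor can be converted into another exactly, by restriction, or in the limit, by degeneration. Christandl placed copies of a tensor on the edges of a growing sequence of hypergraphs. He showed that, if the sequence is subadditive and a direct sum of subexponential size is allowed, both kinds of conversion induce the same preorder.

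We give a short, self-contained proof of this theorem. It keeps the original tiling of the hypergraphs, but needs no polynomial description of degenerations, no interpolation and no error degrees. Their place is taken by an observation known from the study of asymptotic rank: $\nu$-th tensor powers of vectors from a fixed space span a closed subspace of dimension at most polynomial in $\nu$.

The same estimate shows that, on subadditive sequences, the direct sums needed for restriction and for degeneration from a non-zero tensor grow at the same exponential rate. This contains Christandl's equality of asymptotic rank and asymptotic border rank for such sequences.
\end{abstract}

\section*{Introduction}

Two lines of research have used the passage to a large tensor power,
$$T\mapsto T^{\otimes \nu},$$
to turn approximate statements about tensors into exact ones. The first begins with Bini's interpolation argument for approximate matrix multiplication algorithms \cite{bini}. It is the reason why restriction and degeneration give the same asymptotic preorder in Strassen's theory \cite{strassen,bcs}, and it was later carried over to disjoint tensor products \cite{cjz} and to lattices \cite{clvw}. Christandl \cite{christandl} unified these settings by attaching two preorders, $\bH$-restriction and $\bH$-degeneration, to a sequence $\bH$ of hypergraphs. He proved that they coincide when $\bH$ is subadditive, meaning that its large members can almost be tiled by smaller ones \cite[Theorem 12]{christandl}.

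The second line studies linear spans of tensor powers. Christandl, Gesmundo and Jensen took such spans along an algebraic curve \cite[Section 6]{cgj}. Kaski and Micha{\l}ek bounded asymptotic rank using the fact that the span of all powers has polynomial dimension \cite{km}. Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam combined this fact with the closedness of spans to prove that asymptotic rank is semicontinuous \cite{chnvz}.

The proof of Christandl's theorem in \cite{christandl}, the only one we know of, belongs to the first line. It presents each degeneration by matrices that are polynomial in a parameter, which is possible by a theorem of algebraic geometry \cite[Chapter 20]{bcs}. It then follows the error degree through tensor products, applies Bini's lemma, and fits the size of the tiles to the growth of the error degrees.

Here we replace these steps by the span argument from the second line. Its overhead depends on the dimension and the number of copies, and not on how the limit is approached. We can therefore work directly with limits, and the single tile size $\lceil\sqrt{\log n}\,\rceil$ serves for all tensors and all degenerations. The tiling is Christandl's, and our Lemma~\ref{lem:span} adapts \cite[Lemma 2.3 and the proof of Theorem 2.2]{chnvz}. Our contribution is to combine them into a proof that uses only linear algebra and relies on no cited result.

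The Tensors section contains the one lemma we need, and the Hypergraph Restriction section recalls how tensors are placed on hypergraphs. In the Asymptotic Hypergraph Restriction section we prove the theorem (Theorem~\ref{th:main}) and read off a version for growth rates (Theorem~\ref{th:rates}). The Conclusion section records what stays open.

\section*{Tensors}

A $k$-tensor is an element $S$ of a product $U_1\otimes\cdots\otimes U_k$ of finite-dimensional complex vector spaces. We call $T$ a \emph{restriction} of $S$, written $S\geq T$, if
$$T=(A_1\otimes\cdots\otimes A_k)S$$
for some linear maps $A_j$. We call $T$ a \emph{degeneration} of $S$, written $S\geqdeg T$, if it is a limit of restrictions of $S$.\footnote{Degeneration is also often defined by asking for maps $A_j(\eps)$, polynomial in $\eps$, that send $S$ to $\eps^aT+O(\eps^{a+1})$. Division by $\eps^a$ shows that $T$ is then a limit of restrictions. Our proofs therefore cover this definition as well, without appeal to the harder converse.}

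In a product $S\otimes S'$ all factors are kept apart, so that orders add. To \emph{group} a tensor is to partition its factors and regard each part as a single factor. The direct sum $\bigoplus_{i=1}^N S$ lies in $U_1^{\oplus N}\otimes\cdots\otimes U_k^{\oplus N}$ and has a copy of $S$ in each diagonal block. A linear map on $U_j^{\oplus N}$ is a list of $N$ linear maps on $U_j$, so the restrictions of $\bigoplus_{i=1}^N S$ are exactly the sums of $N$ restrictions of $S$.

\begin{definition}
For tensors $S\neq 0$ and $T$ of the same order, the \emph{cost} and the \emph{border cost} of $T$ in terms of $S$ are
\begin{align*}
c(S,T)&:=\min\big\{N\geq 1: \textstyle\bigoplus_{i=1}^N S\geq T\big\},\\
\bc(S,T)&:=\min\big\{N\geq 1: \textstyle\bigoplus_{i=1}^N S\geqdeg T\big\}.
\end{align*}
\end{definition}

Thus $c(S,T)$ counts the restrictions of $S$ that must be added up to obtain $T$, and it obeys the familiar rules for tensor rank.
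\begin{itemize}
\item[(a)] $c(S,\sum_i a_iT_i)\leq\sum_i c(S,T_i)$, since scalars can be absorbed into the maps.
\item[(b)] $c(S\otimes S',T\otimes T')\leq c(S,T)\,c(S',T')$, by multiplying out the two sums.
\item[(c)] Grouping $S$ and $T$ in the same way does not increase the cost, since the maps can be grouped too.
\item[(d)] $c(S,T)\leq D$ if $T$ lies in a tensor space of dimension $D$. Indeed, $T$ is a sum of $D$ simple tensors, and $S$ restricts to each of them by projection onto one of its non-zero coordinates.
\end{itemize}

Clearly $\bc(S,T)\leq c(S,T)$. For tensor powers, the span argument of \cite{km,chnvz} gives a bound in the other direction.

\begin{lemma}\label{lem:span}
If $S\neq0$ and $T$ have the same order, and $T$ lies in a tensor space $U$ of dimension $D$, then for all $\nu\geq1$
$$c(S^{\otimes\nu},T^{\otimes\nu})\leq(\nu+1)^D\,\bc(S,T)^\nu.$$
\end{lemma}

\begin{proof}
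Put $N=\bc(S,T)$, so that $T$ is in the closure of $X=\{x\in U: c(S,x)\leq N\}$, and consider
$$L=\operatorname{span}\{x^{\otimes\nu}:x\in X\}\subseteq U^{\otimes \nu}.$$
Being a subspace, $L$ is closed, and so $T^{\otimes\nu}\in L$. Each coordinate of $x^{\otimes\nu}$ is a monomial of degree $\nu$ in the $D$ coordinates of $x$. There are at most $(\nu+1)^D$ such monomials, whence $\dim L\leq(\nu+1)^D$. Choosing a basis of $L$ from its spanning set, we write $T^{\otimes\nu}$ as a linear combination of at most $(\nu+1)^D$ tensors $x^{\otimes\nu}$ with $x\in X$. Each has $c(S^{\otimes\nu},x^{\otimes\nu})\leq N^\nu$ by (b), and (a) gives the claim.
\end{proof}

\begin{example}\label{ex:W}
The tensor $\GHZ_2=e_0^{\otimes3}+e_1^{\otimes3}$ degenerates to
$$W=\lim_{\eps\to0}\tfrac1\eps\big((e_0+\eps e_1)^{\otimes3}-e_0^{\otimes3}\big)\in(\CC^2)^{\otimes 3}.$$
By the lemma, $W^{\otimes\nu}$ is a sum of at most $(\nu+1)^8$ restrictions of $\GHZ_2^{\otimes\nu}$. Interpolation along this particular curve gives the better bound $2\nu+1$ \cite{cjz}. The difference is invisible on the exponential scale that concerns us.
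\end{example}

\section*{Hypergraph Restriction}

A \emph{$k$-uniform hypergraph} has finitely many vertices and edges, each edge being an ordered $k$-tuple of distinct vertices. Edges may be repeated.

\begin{definition}[\cite{clvw,christandl}]
Given a $k$-tensor $t$ and a $k$-uniform hypergraph $H$ with $n$ edges, assign one copy of $t$ to each edge, with its $j$-th factor at the $j$-th vertex of the edge. The \emph{entanglement structure} $t_H$ arises from $t^{\otimes n}$ by grouping the factors that sit at the same vertex.\footnote{An isolated vertex carries the space $\CC$ and affects neither restriction nor degeneration.} One says that $t$ \emph{$H$-restricts} to $t'$ if $t_H\geq t'_H$.
\end{definition}

If $t$ lies in a space of dimension $d$, then $t_H$ lies in a space of dimension $d^n$. Taking a disjoint union of hypergraphs amounts to taking the tensor product of their entanglement structures. \emph{Grouping} a hypergraph, that is, merging vertices while keeping all edges with their multiplicities, amounts to grouping its entanglement structure.

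From now on $\bH=\{H_n\}_{n\in\NN}$ denotes a sequence of $k$-uniform hypergraphs in which $H_n$ has $n$ edges. The guiding cases in \cite{christandl} are the following.
\begin{itemize}
\item (Disjoint) The $n$ edges have no vertices in common, and $t_{H_n}=t^{\otimes n}$.
\item (Lattice) The $n$ edges form a roughly cubical patch of a lattice.
\item (Strassen) One edge is repeated $n$ times, and $t_{H_n}$ is the $n$-th Kronecker power of $t$.
\end{itemize}

\section*{Asymptotic Hypergraph Restriction}

The asymptotic preorders allow a small direct sum of copies of the whole entanglement structure or, equivalently, a small GHZ-state shared by all vertices.

\begin{definition}[\cite{christandl}]
A $k$-tensor $t$ \emph{$\bH$-restricts} to a $k$-tensor $t'$ if there is $N(n)=2^{o(n)}$ such that
$$\bigoplus_{i=1}^{N(n)}t_{H_n}\geq t'_{H_n}\quad\text{for all } n.$$
It \emph{$\bH$-degenerates} to $t'$ if the same holds with $\geqdeg$ in place of $\geq$.
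\end{definition}

The two notions will be compared under the following tiling condition.

\begin{definition}[\cite{christandl}]
The sequence $\bH$ is \emph{subadditive} if the following holds for every $m=m(n)$ with $m\to\infty$ and $m=o(n)$. Each $H_n$ is a grouping of the disjoint union of $\nu=\nu(n)$ copies of $H_m$ and a hypergraph with $r=r(n)$ edges, where $r=o(n)$.
\end{definition}

Counting edges gives $n=\nu m+r$. The Disjoint and Strassen sequences are subadditive with $r<m$. For lattices, the leftover edges are a boundary term \cite[Example 10]{christandl}.

\begin{theorem}[{\cite[Theorem 12]{christandl}}]\label{th:main}
Suppose that $\bH$ is subadditive, and let $t,t'$ be $k$-tensors. Then $t$ $\bH$-restricts to $t'$ if and only if $t$ $\bH$-degenerates to $t'$.
\end{theorem}

\begin{proof}
If $t=0$, both conditions say that $t'=0$. Otherwise put
$$c_n=c(t_{H_n},t'_{H_n}),\qquad \bc_n=\bc(t_{H_n},t'_{H_n}).$$
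As $\bc_n\leq c_n$, we only have to show that $\log\bc_n=o(n)$ implies $\log c_n=o(n)$.

Let $d$ be the dimension of the space containing $t'$, and apply subadditivity with $m=\lceil\sqrt{\log n}\,\rceil$ for large $n$. Then $t_{H_n}$ is a grouping of $(t_{H_m})^{\otimes\nu}\otimes t^{\otimes r}$, and $t'_{H_n}$ is the same grouping of $(t'_{H_m})^{\otimes\nu}\otimes (t')^{\otimes r}$. By (c) and (b), followed by Lemma~\ref{lem:span} and (d),
$$c_n\leq c\big((t_{H_m})^{\otimes\nu},(t'_{H_m})^{\otimes\nu}\big)\,c(t,t')^r\leq(\nu+1)^{d^m}\,(\bc_m)^{\nu}\,d^r.$$
Since $\nu\leq n/m$, this gives
\begin{equation}\label{eq:rate}
\frac{\log c_n}{n}\leq\frac{d^m\log(n+1)}{n}+\frac{\log\bc_m}{m}+\frac{r\log d}{n}.
\end{equation}
All three terms tend to zero: the first because $d^m=n^{o(1)}$, the second by assumption as $m\to\infty$, and the third because $r=o(n)$.
\end{proof}

The assumption $\log\bc_n=o(n)$ was not used to derive \eqref{eq:rate}, which holds for every tile size $m(n)$ allowed by subadditivity. The inequality therefore also compares costs that grow exponentially.

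\begin{theorem}\label{th:rates}
Suppose that $\bH$ is subadditive, and let $t\neq0$ and $t'$ be $k$-tensors. Then the following limits exist and agree:
$$\lim_{n\to\infty}c(t_{H_n},t'_{H_n})^{1/n}=\lim_{n\to\infty}\bc(t_{H_n},t'_{H_n})^{1/n}.$$
\end{theorem}

\begin{proof}
In the notation above, let $\beta=\liminf_n\frac1n\log\bc_n$, and choose an infinite set $M\subseteq\NN$ along which $\frac1m\log\bc_m\to\beta$. For large $n$, let $m(n)$ be the largest element of $M$ not exceeding $\sqrt{\log n}$. Then $m(n)\to\infty$, and \eqref{eq:rate} yields $\limsup_n\frac1n\log c_n\leq\beta$. The claim follows from $\bc_n\leq c_n$.
\end{proof}

If $t$ is a non-zero simple tensor, then so is $t_{H_n}$, and for $t'\neq0$ the two costs are the rank and the border rank of $t'_{H_n}$. The lower limits of their $n$-th roots are, by definition, the $\bH$-rank and the $\bH$-border rank of $t'$. The equality of these two ranks for subadditive $\bH$, proved by a second interpolation argument in \cite[Theorem 13]{christandl}, is thus a special case of Theorem~\ref{th:rates}.

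\section*{Conclusion}

We have reproved that $\bH$-restriction and $\bH$-degeneration agree on subadditive sequences (Theorem~\ref{th:main}), and extended the statement to the growth rates of costs (Theorem~\ref{th:rates}). The passage from limits to exact conversions took place in Lemma~\ref{lem:span} alone, where it came down to the closedness of a subspace and a count of monomials. When an explicit degeneration of small error degree is at hand, interpolation still gives the better finite bound (Example~\ref{ex:W}).

Subadditivity entered only to exhibit a high tensor power inside $t'_{H_n}$. Our argument needs such a power, and so it leaves open Christandl's question whether the two preorders agree for every sequence of hypergraphs.

\theendnotes

\end{document}
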